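# The worst-case relaxation order for local saddle points of nonsingular polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract** Local saddle points of a polynomial $f(x,y)$ in $N=n+m$ variables can be sought by applying Lasserre's hierarchy to the first- and second-order optimality conditions. This paper bounds the relaxation order that is needed. We assume that $f$ has degree $d\geqslant3$ and exactly $(d-1)^N$ complex critical points, which holds generically. Put $\sigma=N(d-2)$. Known arguments give exactness at order $\sigma+O(d)$. We prove exactness at order $\sigma/2+O(d\sqrt{N\log N})$. We construct polynomials in the same class that need order $\sigma/2-O(d)$ if $d$ is even, and $\sigma/2-O(d+|n-m|)$ if $d$ is odd. If the second-order conditions are dropped, order $\sigma$ is needed on an open set of polynomials.

**Keywords** Saddle point · Lasserre's hierarchy · Relaxation order · Gradient ideal · Euler–Jacobi formula

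**Mathematics Subject Classification** 90C22 · 90C23 · 90C47 · 14P10

## 1 Introduction

Let $f(x,y)$ be a real polynomial of degree $d\geqslant3$ in $(x,y)\in\mathbb R^n\times\mathbb R^m$, where $n,m\geqslant1$. A point $(x^*,y^*)$ is a local saddle point if $x^*$ is a local minimizer of $f(\cdot,y^*)$ and $y^*$ is a local maximizer of $f(x^*,\cdot)$. Every such point is feasible for the problem

$$f_1:=\min f\quad\text{subject to}\quad \nabla f=0,\quad H_f:=\operatorname{diag}(\nabla_x^2f,-\nabla_y^2f)\succeq0. \tag{1.1}$$

Zhao and Zhou [21] compute local saddle points by applying Lasserre's hierarchy [15] to (1.1) and to variants with one more inequality. Their method extends that of Nie [18] for local minimizers. They prove finite convergence when $f$ has finitely many real critical points [21, Theorems 4.3 and 4.4], with no bound on the relaxation order. We ask how small this order can be made for the following class.

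**Definition 1.1** A polynomial of degree $d$ in $N$ variables is *nonsingular* if it has exactly $(d-1)^N$ distinct complex critical points.

A generic polynomial is nonsingular. Throughout, $N:=n+m$ and $\sigma:=N(d-2)$.

Several degree bounds are known for optimization over finite varieties. Laurent [16] treated grids. Hua and Qu [13] treated square systems with no solutions at infinity. For nonsingular $f$, their result shows that the gradient relaxation of Nie, Demmel and Sturmfels [19] is exact at order $\sigma$. Baldi, Krick and Mourrain [2] allow scalar inequalities, which add half their largest degree to the order. The same interpolation argument gives order $\sigma+O(d)$ for (1.1), and we know of no better bound. For general inequalities such bounds are tight, even on the hypercube [5, 14]. Fawzi, Saunderson and Parrilo [7] gained a factor of two for quadratic forms on the hypercube with no inequalities, using its group structure.

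In this paper we show that the constraint $H_f\succeq0$ gains a factor of two asymptotically, for every nonsingular $f$. Let $\kappa(n,m,d)$ be the least order from which the relaxations of (1.1) are exact for all nonsingular $f$ of degree $d$. Let $\Delta:=0$ for even $d$ and $\Delta:=|n-m|-1$ for odd $d$. Theorems 4.2 and 5.2 give

$$\frac{(N-1)(d-2)-\Delta}{2}\ \leqslant\ \kappa(n,m,d)\ \leqslant\ \left\lceil\frac\sigma2+(d-2)\sqrt{\frac{N\ln(4N+4)}2}\,\right\rceil+\left\lceil\frac d2\right\rceil. \tag{1.2}$$

Hence $\kappa=(\frac12+o(1))\sigma$ as $N\to\infty$, provided that $d$ is even or $|n-m|=o(\sigma)$. The upper bound is below $\sigma$ for all $N\geqslant20$. At that order the relaxations also detect infeasibility and satisfy flat truncation, and the same holds for the problems with one more inequality.

Two further lower bounds complement (1.2). For fixed $d\geqslant4$ and large $N$, order greater than $\sigma/16$ is needed on an open set of polynomials, so no stronger genericity assumption gives a sublinear order. Without the constraint $H_f\succeq0$, the full order $\sigma$ is needed on an open set.

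Section 2 recalls the relaxations and some facts on critical points. Section 3 studies linear relations among critical points. The upper bound is proved in Sect. 4 and the lower bounds in Sect. 5. Section 6 lists the remaining questions.

## 2 Preliminaries

### 2.1 Notation

Write $u=(x,y)$, and let $\mathbb R[u]_i$ and $\mathbb C[u]_i$ be the spaces of polynomials of degree at most $i$. Put

$$D:=(d-1)^N,\qquad d_f:=\lceil d/2\rceil,\qquad d_H:=d_f-1,\qquad s:=\lfloor(\sigma-1)/2\rfloor .$$

Let $F:=(\nabla_xf,-\nabla_yf)$ and let $J$ be its Jacobian determinant. The symmetric part of the Jacobian matrix of $F$ is $H_f$. Let $V\subset\mathbb C^N$ be the zero set of $F$, and let $K=K(f)$ be the feasible set of (1.1). We denote by $\mathrm I$ the ideal generated by $F_1,\dots,F_N$, and by $\mathrm I_\ell$ the set of sums $\sum a_iF_i$ with $\deg(a_iF_i)\leqslant\ell$.

Let $c_i$ be the number of vectors in $\{0,\dots,d-2\}^N$ with coordinate sum $i$, and let $C_i:=\sum_{j\leqslant i}c_j$. Thus $C_i=0$ for $i<0$, and $C_i+C_{\sigma-1-i}=D$.

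### 2.2 Lasserre's hierarchy of semidefinite relaxations

For $g\in\mathbb R[u]_d$ we consider

$$f^*:=\min\{f(u)\mid u\in K_g\},\qquad K_g:=\{u\in K\mid g(u)\geqslant0\}. \tag{2.1}$$

The choice $g=1$ gives (1.1). The later iterations of [21, Algorithm 3.1] use $g=\pm(f-\text{constant})$.

For $k\geqslant d_f$, let $\mathrm Q_k$ be the convex cone generated by

$$a^2\ \ (a\in\mathbb R[u]_k),\qquad ga^2\ \ (a\in\mathbb R[u]_{k-d_f}),\qquad a^{\mathrm T}H_fa\ \ (a\in\mathbb R[u]_{k-d_H}^N).$$

The relaxations of order $k$ are

$$\rho^k:=\inf\{L(f)\mid L(1)=1,\ L\geqslant0\text{ on }\mathrm Q_k,\ L=0\text{ on }\mathrm I_\ell\}, \tag{2.2}$$

$$\gamma^k:=\sup\{\gamma\mid f-\gamma\in\mathrm I_{2k}+\mathrm Q_k\}, \tag{2.3}$$

where $L$ ranges over linear functionals on $\mathbb R[u]_{2k}$. The localizing matrix equations of [21] amount to $\ell=2k$ for odd $d$ and $\ell=2k-1$ for even $d$. Our results hold for either value of $\ell$.

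An infeasible minimization problem has value $+\infty$, and (2.2) is *exact* if $\rho^k=f^*$. The moment matrix $M_i(L)$ represents the form $a\mapsto L(a^2)$ on $\mathbb R[u]_i$.

### 2.3 Critical points of nonsingular polynomials

An intersection of $N$ hypersurfaces of degree $d-1$ in $\mathbb P^N$ has at most $D$ irreducible components [8, Example 12.3.1]. With Bézout's theorem, this shows that the following are equivalent:

- $f$ is nonsingular;
- $f$ has $D$ isolated complex critical points;
- the homogeneous parts $G_i$ of degree $d-1$ of the $F_i$ have no common zero in $\mathbb C^N\setminus\{0\}$, and $J\neq0$ on $V$.

Nonsingularity is an open condition. It is preserved by adding nonsingular polynomials of the same degree in disjoint variables.

**In the rest of Sects. 2–4, $f$ is nonsingular.** Let $A_i$ be the space of restrictions of $\mathbb C[u]_i$ to $V$. We use two standard facts.

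(F1) The ideal $\mathrm I$ is radical, and $\mathrm I\cap\mathbb R[u]_\ell=\mathrm I_\ell$. The graded algebra $\bigoplus_iA_i/A_{i-1}$ is $B:=\mathbb C[u]/(G_1,\dots,G_N)$, and $\dim B_i=c_i$. See [13, Sect. 3].

(F2) The Euler–Jacobi formula holds: $\sum_{p\in V}a(p)/J(p)=0$ whenever $\deg a\leqslant\sigma-1$. See [9, Chap. 5].

For $Z\subseteq V$, define

$$W_j(Z):=\{a\in A_j\mid a=0\text{ on }V\setminus Z\},\qquad w_j(Z):=\dim W_j(Z).$$

By (F1) and (F2), $A_{\sigma-1-i}$ is the orthogonal complement of $A_i$ for the nondegenerate pairing $\sum_pa(p)b(p)/J(p)$. This gives the Cayley–Bacharach identity (cf. [6])

$$|Z|-\dim(A_i|_Z)=w_{\sigma-1-i}(Z). \tag{2.4}$$

If $Z$ is closed under conjugation, these dimensions are unchanged when computed over $\mathbb R$ with real polynomials.

## 3 Linear relations among critical points

By (2.4), the numbers $w_j(Z)$ count linear relations among evaluations at points of $Z$. We bound $w_s(Z)$ from below and from above.

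### 3.1 Growth with the degree

The first lemma is not new. It follows from the Eisenbud–Green–Harris conjecture (cf. [10]), which is proved in characteristic zero in the preprint [20] using commuting forms with coefficients in a division algebra. We need only an averaged statement, and include a short proof with matrix coefficients. The linearization goes back to work on Ulrich modules [11].

**Lemma 3.1** *For every homogeneous ideal $\mathfrak a\subseteq B$, the ratio $\dim\mathfrak a_i/c_i$ is nondecreasing for $0\leqslant i\leqslant\sigma$.*

*Proof* Put $e:=d-1$ and $S:=\mathbb C[u]$. Write $G_i=\sum_l\ell_{il}^{\,e}$ with linear forms $\ell_{il}$. Let $\omega$ be a primitive $e$th root of unity, and take $e\times e$ matrices with $X^e=Y^e=I$ and $XY=\omega YX$. Define

$$E_l:=X\otimes\cdots\otimes X\otimes Y\otimes I\otimes\cdots\otimes I,$$

with $Y$ in position $l$. Then $E_l^e=I$, and $E_{l'}E_l=\omega E_lE_{l'}$ for $l<l'$. The $q$-binomial theorem at $q=\omega$ gives $(\sum_l\ell_{il}E_l)^e=G_iI$. Letting these $N$ matrices act on different tensor factors, we obtain commuting matrices $\Lambda_1,\dots,\Lambda_N$ of linear forms, of some size $r$, with $\Lambda_i^e=G_iI$.

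Make $S^r$ a graded module over $P:=\mathbb C[z_1,\dots,z_N]$ by letting $z_i$ act as $\Lambda_i$. It is finitely generated, because $S$ is finite over $\mathbb C[G_1,\dots,G_N]$. The sequence $z_1^e,\dots,z_N^e$ is regular on it, so it is free by the Auslander–Buchsbaum formula. Its Hilbert series is $r/(1-q)^N$, so it has a basis of $r$ elements of degree zero. Hence

$$B^r\cong\big(P/(z_1^e,\dots,z_N^e)\big)^r$$

as graded $P$-modules.

The direct sum $\mathfrak a^{\oplus r}$ is a graded $P$-submodule. Its initial submodule for a monomial order has the same Hilbert function, and is a direct sum of $r$ monomial ideals of $P/(z_1^e,\dots,z_N^e)$. The exponents of each such ideal form an up-set in $\{0,\dots,e-1\}^N$. By the normalized matching property of products of chains [1, Chap. 4], the proportion of level $i$ occupied by an up-set is nondecreasing in $i$. Averaging over the $r$ ideals proves the lemma. □

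**Corollary 3.2** *For $Z\subseteq V$ and $0\leqslant j\leqslant s$, we have $w_s(Z)\geqslant(C_s/C_j)\,w_j(Z)$.*

*Proof* The functions supported in $Z$ form an ideal, so $\bigoplus_iW_i(Z)/W_{i-1}(Z)$ is a homogeneous ideal $\mathfrak a$ of $B$. The ratio $w_j(Z)/C_j$ is the average of $\dim\mathfrak a_i/c_i$ over $i\leqslant j$, with weights $c_i$. By Lemma 3.1 it is nondecreasing in $j$. □

### 3.2 The second-order condition

The second-order condition fixes the sign of $J$. We combine this with (F2), as in the proof of the Petrovskii–Oleinik inequalities [12].

**Lemma 3.3** *Let $Z\subseteq V$ be closed under conjugation, and let $b$ be the number of conjugation orbits in $Z\setminus K$. Then $w_s(Z)\leqslant b$. In particular, every real function on $K$ is the restriction of a polynomial in $\mathbb R[u]_{\lfloor\sigma/2\rfloor}$.*

*Proof* Let $p\in K$ and let $F'(p)$ be the Jacobian matrix. For $\tau>0$, the matrix $F'(p)+\tau I$ has positive definite symmetric part, so it is invertible. Its determinant is therefore positive for all $\tau>0$. Since $J(p)\neq0$, we get $J(p)>0$.

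Let $a\in W_s(Z)$ be given by a real polynomial. Impose $a(p)=0$ at each real point of $Z\setminus K$. For one point $p$ of each nonreal pair in $Z$, fix a square root of $J(p)$ and require $a(p)/\sqrt{J(p)}$ to be real. These are $b$ real linear conditions. Under them, every term of $\sum_{p\in V}a(p)^2/J(p)$ is nonnegative. The sum vanishes by (F2), since $2s\leqslant\sigma-1$. Thus $a=0$ on $V$, which proves $w_s(Z)\leqslant b$.

For $Z=K$ we get $w_s(K)=0$. The last assertion follows from (2.4), because $\sigma-1-s=\lfloor\sigma/2\rfloor$. □

## 4 Convergence properties

We first show that every feasible functional comes from a measure. The proof counts negative eigenvalues, a technique used for sums of squares on finite sets in [3, 4].

**Proposition 4.1** *Let $f$ be nonsingular, and let $t$ be an integer such that*

$$(N+1)\,C_{\sigma-1-t}<C_s. \tag{4.1}$$

*Let $k\geqslant t+d_f$ and $\ell\in\{2k-1,2k\}$. If a functional $L$ is nonnegative on $\mathrm Q_k$ and vanishes on $\mathrm I_\ell$, then there are $\lambda_p\geqslant0$ with*

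$$L(a)=\sum_{p\in K_g}\lambda_pa(p)\quad\text{for all }a\in\mathbb R[u]_\ell .$$

*Proof* Put $j:=\sigma-1-t$. Condition (4.1) implies $j<s$, that is, $t-1\geqslant\lfloor\sigma/2\rfloor$.

By (F1), for $a\in\mathbb R[u]_\ell$ the value $L(a)$ depends only on $a|_V$. So $L(a)=\sum_{p\in V}\lambda_pa(p)$, with complex weights satisfying $\lambda_{\bar p}=\overline{\lambda_p}$. Let $Z:=\{p\mid\lambda_p\neq0\}$, and let $b$ be as in Lemma 3.3.

Let $E$ be the real vector space of functions $(a_0,a):Z\to\mathbb C\times\mathbb C^N$ that commute with conjugation. It has dimension $(N+1)|Z|$ and carries the real quadratic form

$$\Phi(a_0,a):=\sum_{p\in Z}\lambda_p\big(a_0(p)^2+a(p)^{\mathrm T}H_f(p)a(p)\big).$$

Let $E_t\subseteq E$ consist of the restrictions of real polynomial vectors of degree at most $t$. By (2.4), its codimension is $(N+1)w_j(Z)$. Since $t\leqslant k-d_H$ and $2t+d-2\leqslant\ell$, on $E_t$ we have $\Phi=L(a_0^2+a^{\mathrm T}H_fa)\geqslant0$.

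Each conjugation orbit in $Z\setminus K$ supports a function on which $\Phi$ is negative:

- at a real point with $\lambda_p<0$, take $a_0(p)=1$ and $a(p)=0$;
- at a real point with $\lambda_p>0$, take $a_0(p)=0$ and an eigenvector of $H_f(p)$ with negative eigenvalue;
- at a nonreal pair, take $a(p)=0$ and $\lambda_pa_0(p)^2=-1$.

These functions have disjoint supports, so $\Phi$ is negative definite on a subspace of dimension $b$. That subspace meets $E_t$ only in zero. With Lemma 3.3 we obtain

$$w_s(Z)\leqslant b\leqslant(N+1)\,w_j(Z). \tag{4.2}$$

If $w_j(Z)>0$, then $j\geqslant0$, and Corollary 3.2 and (4.1) give $w_s(Z)>(N+1)w_j(Z)$. This contradicts (4.2). Hence $w_j(Z)=0$, so $b=0$ and $E_t=E$. It follows that $Z\subseteq K$ and $\lambda_p>0$ on $Z$.

Finally, let $p\in Z$. By Lemma 3.3, some $a\in\mathbb R[u]_{t-1}$ equals $1$ at $p$ and $0$ on the rest of $K$. Then $\lambda_pg(p)=L(ga^2)\geqslant0$, so $p\in K_g$. □

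The upper bound in (1.2) is given by the next theorem.

**Theorem 4.2** *Let $f$ be nonsingular of degree $d\geqslant3$, let $g\in\mathbb R[u]_d$, and let*

$$k\geqslant t+d_f,\qquad t:=\left\lceil\frac\sigma2+(d-2)\sqrt{\frac{N\ln(4N+4)}2}\,\right\rceil .$$

(i) *Every polynomial in $\mathbb R[u]_{2k}$ that is positive on $K_g$ belongs to $\mathrm I_{2k}+\mathrm Q_k$.*

(ii) *If (2.1) is infeasible, then (2.2) is infeasible and (2.3) is unbounded.*

(iii) *If (2.1) is feasible, then $\rho^k=\gamma^k=f^*$.*

(iv) *Every feasible $L$ of (2.2) satisfies the flat truncation condition of [17],*
$$\operatorname{rank}M_{k-1}(L)=\operatorname{rank}M_{k-1-d_f}(L).$$

*Proof* We verify (4.1). The sequence $(c_i)$ is symmetric about $\sigma/2$, and $c_i\leqslant D/(d-1)\leqslant D/2$. Hence $C_s\geqslant D/4$. The ratio $C_j/D$ is the probability that a sum of $N$ independent uniform variables on $\{0,\dots,d-2\}$ is at most $j$. Hoeffding's inequality gives

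$$\frac{C_{\sigma-1-t}}D\leqslant\exp\left(-\frac{2(t+1-\sigma/2)^2}{N(d-2)^2}\right)<\frac1{4N+4}.$$

So Proposition 4.1 applies.

(i) Suppose that $h$ is positive on $K_g$ and lies outside the convex cone $\mathrm I_{2k}+\mathrm Q_k$. By separation in finite dimension, some $L\neq0$ is nonnegative on this cone and has $L(h)\leqslant0$. By Proposition 4.1 with $\ell=2k$, $L$ is given by a nonzero nonnegative measure on $K_g$. Then $L(h)>0$, a contradiction.

(ii), (iii) Every feasible $L$ agrees on $\mathbb R[u]_{2k-1}$ with a probability measure on $K_g$. This gives the claims for (2.2). For (2.3), apply (i) to $f-\gamma$ for each real $\gamma<f^*$.

(iv) We have $k-1-d_f\geqslant\lfloor\sigma/2\rfloor$. By Lemma 3.3, both ranks equal the number of points in the support of the measure. □

**Remark** The objective plays no role in this proof. Thus one order suffices for problems (3.1), (3.4) and (3.7) of [21], in all iterations and for every value of the parameter $\delta$ used there. The theorem does not cover the verification subproblems of [21], which are invoked only at candidates where $H_f$ is singular. The proof is also valid for $m=0$, the setting of [18].

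## 5 Examples and lower bounds

In this section $g=1$. Every functional that we construct vanishes on the whole ideal $\mathrm I$, so its value at $f$ bounds both $\rho^k$ and $\gamma^k$ from above. We begin with the building blocks.

**Example 5.1** Let $T_d$ be the Chebyshev polynomial, and let $\varphi(z):=T_d(z)-\epsilon z$ with $\epsilon>0$ small. It has $d-1$ simple real critical points, of which $\lfloor d/2\rfloor$ are local minimizers. The values at these minimizers decrease strictly from left to right, and the rightmost critical point has the smallest critical value.

(a) *Single blocks.* The polynomial $\varphi(x)$ in one minimizing variable and the polynomial $-\varphi(y)$ in one maximizing variable are nonsingular. For each, the feasible set consists of the local minimizers of $\varphi$.

(b) *Pair blocks.* For scalars $x,y$, put $z:=x-y$ and

$$\pi(x,y):=\varphi(y)+\tfrac12z\varphi'(y)+\eta^{2-d}z^d,$$

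with $\eta>0$ small. Near a critical point $r$ of $\varphi$, substitute $z=\eta\xi$ and $y=r+\eta\zeta$, and divide the critical point equations by $\eta$. At $\eta=0$ they become

$$\tfrac12\varphi''(r)\zeta+d\xi^{d-1}=0,\qquad\zeta+\tfrac12\xi=0 .$$

This system has $d-1$ simple solutions, which persist for small $\eta$. So $\pi$ has $(d-1)^2$ isolated critical points and is nonsingular. In the coordinates $(x,y)$,

$$\pi_{xx}=d(d-1)\xi^{d-2},\qquad\pi_{yy}=\pi_{xx}+\tfrac12z\varphi'''(y).$$

Both vanish at the critical points $(r,r)$. At the other real critical points they are nonzero and have the same sign when $\eta$ is small. Hence $K(\pi)$ consists of the $d-1$ points $(r,r)$, with values $\varphi(r)$.

In (a) and (b), the feasible points lie on a line. Their smallest value is attained only once, at one of the two outermost points.

(c) *The coupling block.* Let $\chi(x,y):=xy+x^d+y^d$. At a critical point other than the origin we have $d^2(xy)^{d-2}=1$, so the Hessian determinant is $(d-1)^2-1\neq0$. At the origin it is $-1$. The leading form is $x^d+y^d$, so $\chi$ is nonsingular. At a nonzero real critical point, $\chi_{yy}>0$ if $d$ is even. If $d$ is odd, then $x=-dy^{d-1}<0$ and $\chi_{xx}<0$. In both cases $H_\chi$ has a negative eigenvalue.

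We now arrange for the second-order condition to cut off one point of a large grid by a small margin. The idea of such a cut comes from the knapsack examples in [5, 14].

**Theorem 5.2** *Let $n,m\geqslant1$ and $d\geqslant3$. There is a nonsingular $f$ of degree $d$ such that (1.1) is feasible and $\rho^k,\gamma^k<f_1$ whenever*

$$d_f\leqslant k<\frac{(N-1)(d-2)-\Delta}2 .$$

*Proof* Set aside $x_1,y_1$ and let $v$ denote the other $N-2$ variables. If $d$ is even, give each of them a single block. If $d$ is odd, use $\min(n,m)-1$ pair blocks and $|n-m|$ single blocks. Let $h(v)$ be the sum of the blocks. It is nonsingular, and $\Gamma:=K(h)$ is the product of the feasible sets $\Gamma_i$ of the blocks. Put $R:=\sum_i(|\Gamma_i|-1)$. In both cases

$$R+d_H=\frac{(N-1)(d-2)-\Delta}2 .$$

If the range of $k$ is empty, any nonsingular $f$ with $K(f)\neq\emptyset$ will do, for example $h+\chi(x_1,y_1)$. So assume that it is nonempty. Then $|\Gamma|\geqslant2$.

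By Example 5.1, $h$ has a unique minimizer $v_0$ on $\Gamma$, and it is a vertex of the convex hull of $\Gamma$. Choose an affine function $\psi$ with $\psi(v_0)=0$ and $\psi\geqslant1$ on $\Gamma':=\Gamma\setminus\{v_0\}$.

Take the divided difference of order $|\Gamma_i|-1$ on each $\Gamma_i$. The tensor product of these functionals has no zero coefficient, and it annihilates all polynomials of degree less than $R$. So there are real numbers $\beta_v$ with

$$a(v_0)=\sum_{v\in\Gamma'}\beta_va(v)\quad\text{whenever }\deg a<R. \tag{5.1}$$

Let $\mu$ be the probability measure with mass $\varepsilon>0$ at each point of $\Gamma'$ and the remaining mass at $v_0$. Fix $\varepsilon$ so small that $\int h\,d\mu<\min_{\Gamma'}h$. Then fix $0<\delta<1/2$ with $\delta\|\beta\|^2\leqslant\varepsilon/2$, and define

$$f:=h(v)+\chi(x_1,y_1)+\eta'\big(x_1^2(\psi(v)-\delta)-y_1^2\big).$$

For small $\eta'>0$ this polynomial is nonsingular, and its critical points are close to those of $h+\chi$. Those with $(x_1,y_1)\neq0$ are infeasible by Example 5.1(c). The others are exactly the points $(0,0,v)$ with $\nabla h(v)=0$. At these points, after a permutation of the coordinates,

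$$H_f=\operatorname{diag}\big(2\eta'(\psi(v)-\delta),\ 2\eta',\ H_h(v)\big).$$

Hence $K(f)=\{(0,0)\}\times\Gamma'$ and $f_1=\min_{\Gamma'}h$.

Let $L(a):=\int a(0,0,v)\,d\mu$. Then $L$ vanishes on $\mathrm I$, is nonnegative on squares, and has $L(f)<f_1$. In the matrix constraint, only the first diagonal entry needs checking. If $\deg a\leqslant k-d_H<R$, then (5.1) and the Cauchy–Schwarz inequality give

$$\int(\psi-\delta)a^2\,d\mu\ \geqslant\ -\delta a(v_0)^2+\frac\varepsilon2\sum_{v\in\Gamma'}a(v)^2\ \geqslant\ 0 .$$

So $L$ is feasible for (2.2). □

For even $d$, the matrix $H_f$ is positive definite on $K(f)$ in this construction. Thus $f_1$ is the smallest local saddle point value, and the relaxations miss it.

Relation (5.1) need not survive a perturbation of $f$. A weaker bound, still linear in $\sigma$, holds on an open set.

**Theorem 5.3** *Let $n,m\geqslant1$, $d\geqslant4$ and $k\geqslant d_f$. If*

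$$\binom{N+k-d_H}{N}<\lfloor d/2\rfloor^{N-2}, \tag{5.2}$$

*then $\rho^k,\gamma^k<f_1<\infty$ on a nonempty open set of nonsingular polynomials of degree $d$. For fixed $d$ and large $N$, (5.2) holds whenever $d_f\leqslant k\leqslant\sigma/16$.*

*Proof* Let $h(v)$ be the sum of $T_d(x_i)$ over $i\geqslant2$ and $-T_d(y_i)$ over $i\geqslant2$. Put $f^0:=h+\chi(x_1,y_1)-\eta y_1^2$, with $\eta>0$ small. The set $\Gamma:=K(f^0)$ consists of $\lfloor d/2\rfloor^{N-2}$ points $(0,0,v)$, all with the same value. At every other real critical point, $H_{f^0}$ has a negative eigenvalue.

Take a small ball $\mathcal U$ of nonsingular polynomials around $f^0$. Each $p\in\Gamma$ continues to a real critical point $p(f)$, analytic in $f\in\mathcal U$, and $K(f)$ is contained in the set of these points. Let $e_p(f)$ be the least eigenvalue of $H_f$ at $p(f)$.

By (5.2), the evaluations at the points $p(f)$ on $\mathbb R[u]_{k-d_H}$ are linearly dependent over the fraction field of the analytic functions on $\mathcal U$. So there is $p_0=(0,0,v_0)\in\Gamma$ such that

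$$a(p_0(f))=\sum_{p\neq p_0}\beta_p(f)\,a(p(f))\qquad(\deg a\leqslant k-d_H), \tag{5.3}$$

with $\beta$ continuous on a dense open subset $\mathcal U'$ of $\mathcal U$.

Write $f^\tau$ for the polynomial obtained from $f$ by replacing $y_1$ with $y_1+\tau x_1$. This linear substitution preserves the critical values and relation (5.3).

Consider $\tilde f:=f^0+\eta'(1+x_1^2)\|v-v_0\|^2$ with $\eta'>0$ small. Among the points $p(\tilde f)$, the point $p_0$ has strictly the smallest value. At each of these points $H_{\tilde f^\tau}$ is diagonal. Its $x_1$-entry is $2\eta'\|v-v_0\|^2+2\tau-2\eta\tau^2$, and its other diagonal entries are positive. So for some small $\tau_0,c>0$,

$$e_{p_0}(\tilde f^{-\tau_0})<0<e_{p_0}(\tilde f^{\tau_0}),\qquad e_p(\tilde f^\tau)>c\quad(p\neq p_0,\ |\tau|\leqslant\tau_0).$$

Choose $\hat f\in\mathcal U'$ so close to $\tilde f$ that these inequalities, and the strict minimality of the value at $p_0$, hold for $\hat f$.

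Give mass $\varepsilon>0$ to each point other than $p_0$ and the rest to $p_0$. Take $\varepsilon$ so small that the mean critical value is below all the values at $p\neq p_0$. By the intermediate value theorem, there is $\tau$ with

$$-\frac{\varepsilon c}{1+\|\beta(\hat f)\|^2}<e_{p_0}(\hat f^\tau)<0 .$$

For $\hat f^\tau$, the feasible points are exactly those with $p\neq p_0$. By (5.3) and the Cauchy–Schwarz inequality, the measure is nevertheless feasible for (2.2), and its mean value is less than $f_1$. All the inequalities imposed are strict. So the conclusion holds for $f^\tau$ whenever $f$ is near $\hat f$, and these polynomials form an open set.

For the last assertion, put $a:=\lfloor d/2\rfloor\geqslant2$. If $0\leqslant j\leqslant\sigma/16$, then $j\leqslant Na/8$, and the binomial theorem gives

$$\binom{N+j}N\leqslant\big[(1+8/a)^{a/8}(1+a/8)\big]^N\leqslant(0.94\,a)^N .$$

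The second inequality holds at $a=2$, and the bracket divided by $a$ decreases in $a$. For large $N$, the right side is less than $a^{N-2}$. □

Finally, we show that the gain in Theorem 4.2 comes from the second-order condition. The *gradient relaxation* is (2.2) with the terms $a^{\mathrm T}H_fa$ omitted from $\mathrm Q_k$. It relaxes the minimization of $f$ over its real critical points. The functional below is of the type used in [3].

**Theorem 5.4** *Let $N\geqslant2$ and $d\geqslant3$. There is a nonempty open set of nonsingular polynomials of degree $d$, each with real critical points, for which the gradient relaxation is not exact at any order $d_f\leqslant k<\sigma$.*

*Proof* Take distinct numbers $r_1,\dots,r_{d-2}$ near $1$, and put

$$\phi(z):=\int_0^z\tau\prod_{i=1}^{d-2}(r_i-\tau)\,d\tau,\qquad\theta(z):=\int_0^z\tau^2\prod_{i=1}^{d-3}(r_i-\tau)\,d\tau .$$

If the $r_i$ are close enough to $1$, both polynomials are positive at their nonzero critical points. For $(z,v)\in\mathbb R\times\mathbb R^{N-1}$ and small $\eta>0$, let

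$$f^0:=\theta(z)+\sum_i\phi(v_i)-\eta^2z\|v\|^2 .$$

At $\eta=0$, the critical points with $z\neq0$ are simple and real, so they persist. Near a critical point $(0,v^*)$ with $v^*\neq0$, substitute $z=\eta\xi$ and divide $\partial_zf^0$ by $\eta^2$. At $\eta=0$ the equations give $v=v^*$ and $\xi^2\prod_{i\leqslant d-3}r_i=\|v^*\|^2$, with two simple real solutions. Thus $f^0$ has $D-2$ simple real critical points, all with positive values. The origin is a degenerate critical point with value $0$. There are no critical points at infinity, since the leading form is close to a diagonal one, so the origin has multiplicity two.

Every $f$ near $f^0$ has a set $\Gamma$ of $D-2$ simple real critical points, and two more critical points near the origin. Consider those $f$ for which these two form a nonreal pair $q,\bar q$. They are nonsingular and form an open set. This set contains $f^0+\delta z$ for all small $\delta>0$, because the two roots of $\theta'(z)=-\delta$ near $0$ are not real.

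Write $1/J(q)=\alpha+\mathrm i\beta$. For real $a$ of degree less than $\sigma$, (F2) reads

$$2\beta\operatorname{Im}a(q)=2\alpha\operatorname{Re}a(q)+\sum_{p\in\Gamma}\frac{a(p)}{J(p)}. \tag{5.4}$$

Let $f\to f^0$. The numbers $1/J(p)$ stay bounded, and taking $a=1$ shows that $\alpha$ stays bounded. Since $J(q)\to0$, we have $|\beta|\to\infty$. Hence (5.4) gives, uniformly in $a$,

$$(\operatorname{Im}a(q))^2\leqslant o(1)\Big((\operatorname{Re}a(q))^2+\sum_{p\in\Gamma}a(p)^2\Big). \tag{5.5}$$

Define

$$L(a):=(1-\varepsilon)\operatorname{Re}a(q)+\frac\varepsilon{D-2}\sum_{p\in\Gamma}a(p).$$

Fix $\varepsilon>0$ so small that $L(f)<\min_\Gamma f$ for all such $f$ near $f^0$. By (5.5), $L(a^2)\geqslant0$ for $\deg a<\sigma$ once $f$ is close enough to $f^0$. Also $L(1)=1$ and $L$ vanishes on $\mathrm I$. So $L$ is feasible at every order $d_f\leqslant k<\sigma$, with value below every real critical value of $f$. □

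Thus the order $\sigma$ of [13] cannot be lowered for minimization over the real critical points. The polynomials in this proof are unbounded below, so the theorem makes no claim about coercive polynomials.

## 6 Conclusions and discussions

For nonsingular polynomials, the worst-case order of the hierarchy for local saddle points is $(\frac12+o(1))(n+m)(d-2)$ as $n+m\to\infty$, provided that $d$ is even or $|n-m|=o(\sigma)$. This is asymptotically half the order needed by the gradient equations alone. The results concern exact solutions of the relaxations and say nothing about numerical conditioning.

Several questions remain. We do not know whether the term of size $d\sqrt{N\log N}$ in (1.2) can be replaced by $O(d)$. The sharp constant is also open for fixed odd $d$ with $|n-m|$ proportional to $N$, and for lower bounds required to hold on an open set. Finally, Lemma 3.3 uses the nondegeneracy of the critical points, and we do not know whether Theorem 4.2 holds under the sole assumption that there are no critical points at infinity.
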